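# The Price of Demographic Parity in Online Calibration Is the Square Root of the Base-Rate Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-wise calibration and demographic parity conflict when groups have different base rates. Chzhen, Giraud and Stoltz computed the resulting online trade-off for the largest gap that Nature *could* create. We ask what the Player must pay for the long-run gap $\Delta$ that Nature *does* create. Against a stationary Nature the price is $\Delta$. We show that against an arbitrary Nature it is of order $\sqrt\Delta$. A forecaster that ignores the current contexts, and knows neither their distribution nor $\Delta$, is calibrated on every group up to $O(\sqrt\Delta)$. This holds for any fixed number of groups, even if Nature sees the sensitive contexts. For two groups and parity of the forecast distributions, we determine the optimal error up to universal constants for every distribution of contexts. For parity of the mean forecasts with tolerance $\tau\Delta$ and an unaware Nature, the worst-case Pareto frontier is of order $(1-\tau)\sqrt\Delta$.

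## 1 Introduction

A forecaster calibrated on two groups reproduces their base rates, while demographic parity asks her to treat the groups alike. In a fixed population the cost of this conflict is simple: under parity, the smallest calibration error equals the gap between the base rates.

Chzhen, Giraud and Stoltz [4] studied the conflict in a repeated game with sensitive and non-sensitive contexts. Let $\mathrm{TV}$ be the total variation distance between the groups' context distributions, and let $\delta\le\mathrm{TV}$ be the tolerated violation of parity. Up to discretization, they show that the optimal calibration error is $1-\delta$ if Nature sees the sensitive contexts, and $\mathrm{TV}-\delta$ if it does not. The numbers $1$ and $\mathrm{TV}$ are the largest gaps available to Nature. These results therefore promise nothing better when the labels turn out to be nearly balanced across groups.

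We ask what can be guaranteed in terms of the gap that actually occurs. Nature may favor one group for a long time and then the other, and the Player cannot revise her past forecasts. It is thus unclear whether even a vanishing gap permits a vanishing error.

We show that it does, and that the optimal dependence on the gap is a square root. The upper bound rests on a new calibration strategy, which withstands large perturbations as long as their partial sums are small. The lower bounds use oblivious strategies of Nature.

*Related works.* The role of base rates in batch impossibility results was identified in [3, 11]. The linear inequality (1) below appears in batch form in [16, 17]. Group-wise calibration with observed groups is studied in [5, 8, 9], without a parity constraint.

Targets that depend on Nature's average play are in general not approachable [12, 13]. The usual remedy is convexification, which is useless here because the balanced rates $(1/2,1/2)$ are the average of $(1,0)$ and $(0,1)$. Opportunistic approachability [2, 14] gives better guarantees when Nature is restricted in almost every round, or on prescribed blocks. We restrict only its running average, and in our hard examples the gap in each round is much larger than $\Delta$. To our knowledge, the trade-off has not been studied in these terms.

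We borrow the dual view of calibration [7] from [1], and the interpolation between two strategies from [4]. Our lower bounds use the fact that a bin's error can be cancelled only by labels whose mean lies on the correct side of it. This fact also underlies [6, 15].

*Outline.* Section 2 defines the problem. Section 3 builds the calibration strategy, and Section 4 derives the $\sqrt\Delta$ guarantee. Section 5 gives the optimal trade-offs, and Section 6 lists what remains open. All proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for Euclidean norms and $\|\cdot\|_1$ for the $\ell_1$ norm. The grid of size $N$ consists of the midpoints $a^{(k)}=(k-1/2)/N$ of the cells $[(k-1)/N,k/N]$, for $1\le k\le N$.

## 2 Fair online calibration with a realized gap

We use the game of [4], with forecasts allowed anywhere in $[0,1]$. Non-sensitive contexts lie in a Borel set $\mathcal X$, and sensitive contexts in a finite set $\mathcal S$. Their joint law is $\mathbf Q$. Group $s$ has probability $\gamma_s>0$ and context distribution $\mathbf Q^s$. Nature is *aware* if its monitoring is $G(x,s)=(x,s)$, and *unaware* if $G(x,s)=x$.

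> **Protocol 2.1.** For $t=1,2,\dots$
> 1. A pair $(x_t,s_t)\sim\mathbf Q$ is drawn independently of the past.
> 2. The Player sees $x_t$ and picks $a_t\in[0,1]$. Simultaneously, Nature sees $G(x_t,s_t)$ and picks $b_t\in\{0,1\}$. Both may randomize privately.
> 3. The tuple $(a_t,b_t,x_t,s_t)$ is revealed.

### 2.1 Statement of the objective and of the constraints

Let $w_t^s=\mathbb I\{s_t=s\}/\gamma_s$.

**Objective: group-wise calibration.** The error is
$$C_T=\sum_{s\in\mathcal S}\sum_{a}\Big|\frac1T\sum_{t=1}^T w_t^s\,(b_t-a)\,\mathbb I\{a_t=a\}\Big|,$$
where $a$ ranges over the forecasts issued.

**Constraint 1: parity in mean.** This is the constraint of [4]. For $\mathcal S=\{0,1\}$, its violation is
$$D_T=\Big|\frac1T\sum_{t=1}^T(w_t^0-w_t^1)\,a_t\Big|.$$

**Constraint 2: strong parity.** Here the whole distribution of forecasts must agree across groups, as in [10]. We require that, for all $s,s'$ and each bounded Borel function $f$,
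$$\frac1T\sum_{t=1}^T(w_t^s-w_t^{s'})f(a_t)\to0\quad\text{a.s.}$$

### 2.2 Statement of the question

The realized base rates and their gap are
$$\beta_T^s=\frac1T\sum_{t=1}^Tw_t^sb_t,\qquad \Delta_T=\max_{s,s'}|\beta^s_T-\beta^{s'}_T|,\qquad \Delta_\infty=\limsup_{T\to\infty}\Delta_T .$$
Almost surely, $\Delta_\infty\le1$. For two groups, the triangle inequality gives
$$C_T+D_T\ge\Delta_T.\tag{1}$$

Against a known stationary Nature with gap $\Delta$, inequality (1) is tight. Always forecasting the base rate of group $0$ gives strong parity and error $\Delta$. If this Nature is unaware, the Player can instead forecast a fine rounding of $\mathbb E[b_t\mid x_t]$ with probability $\tau$. Up to rounding, she then has error $(1-\tau)\Delta$ and violation $\tau\Delta$.

**Definition 1.** Fix $\mathbf Q$, $G$ and $\Delta$, all known to the Player. The guarantees below must hold against every strategy of Nature.

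- The price $\varepsilon^\star_{\rm str}(\Delta)$ is the infimum of the $\varepsilon$ for which some strategy satisfies strong parity and ensures $\limsup C_T\le\varepsilon$ a.s. on the event $\{\Delta_\infty\le\Delta\}$.
- The price $\varepsilon^\star(\delta,\Delta)$ is the infimum of the $\varepsilon$ such that, for each $\delta'>\delta$, some strategy ensures $\limsup C_T\le\varepsilon$ and $\limsup D_T\le\delta'$ a.s. on that event.

**Remark 1 (The current gap is not a usable benchmark).** Consider two groups, an aware Nature, and any strategy that guarantees $D_T\to0$. Nature can force $\Delta_T\to0$ and $\liminf\mathbb E[C_T]\ge1/12$ along a deterministic subsequence (Appendix A). This is why we use the upper limit $\Delta_\infty$.

### 2.3 Summary table

The table concerns two groups. Its last column holds up to universal constants, and $\theta$ is defined in Eq. (3).

| Constraint | Nature | Stationary labels | Arbitrary labels |
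|---|---|---|---|
| Strong parity | aware | $\Delta$ | $\sqrt\Delta$, for every $\mathbf Q$ |
| Strong parity | unaware | $\Delta$ | $\Delta/\theta$, for every $\mathbf Q$ |
| Mean, any $\delta$ | aware | at most $\Delta$ | $\sqrt\Delta$, for the worst $\mathbf Q$ |
| Mean, $\delta=\tau\Delta$ | unaware | $(1-\tau)\Delta$ | $(1-\tau)\sqrt\Delta$, for the worst $\mathbf Q$ |

## 3 Calibration adapted to perturbations with small partial sums

The residual on group $s$ is the pooled residual $b_t-a$ plus the perturbation $(w_t^s-1)(b_t-a)$. A small gap makes the partial sums of this perturbation small, although its terms remain large. We isolate this structure in a deterministic game.

**The auxiliary game.** Fix a grid size $N$ and a Euclidean space $\mathcal H$. At round $t$ the Player picks a distribution $p_t$ on $\{1,\dots,N\}$. She then observes a weight $\omega_t\in[0,L]$, a label $b_t\in[0,1]$, and vectors $z_t(1),\dots,z_t(N)\in\mathcal H$ of norm at most $L$. She need not know $L$. Set
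$$r_t(k)=\sum_{u\le t}p_u(k)\,\omega_u(b_u-a^{(k)}),\qquad e_t(k)=\sum_{u\le t}p_u(k)z_u(k),$$
$$Z_t(k)=\sum_{u\le t}z_u(k),\qquad B_t=\sqrt{t+1}+\max_{0\le u\le t}\max_k\|Z_u(k)\|.$$
Her aim is to keep both $r_T$ and $e_T$ small.

**Gibbs forecasts.** View $\psi\in\mathbb R^N$ as the step function equal to $\psi_k$ on cell $k$, and define
$$\Psi(y)=N\int_{1/2}^y\psi,\qquad A(\psi)=\ln\int_0^1e^{\Psi(y)}\,dy,\qquad \rho_\psi=e^{\Psi-A(\psi)}.$$
Let $p_\psi(k)$ be the mass that the density $\rho_\psi$ gives to cell $k$.

**The strategy.** Let $\Phi$ be the set of pairs $(\psi,\chi)$ with $\psi\in[-1,1]^N$ and $\chi_1,\dots,\chi_N$ in the unit ball of $\mathcal H$. Define
$$R(\psi,\chi)=4A(\psi)+2N+\tfrac12\|\psi\|^2+\tfrac12\sum_k\|\chi_k\|^2,$$
$$F_t(\psi,\chi)=\langle\psi,r_t\rangle+\sum_k\big\langle\chi_k,\;e_t(k)-p_\psi(k)Z_t(k)\big\rangle-B_t\,R(\psi,\chi).$$
For $t\ge0$, the Player plays
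$$p_{t+1}=p_{\psi_{t+1}},\qquad\text{where }(\psi_{t+1},\chi_{t+1})\in\operatorname*{arg\,max}_{\Phi}F_t.\tag{2}$$

The term $p_\psi(k)Z_t(k)$ is the perturbation that bin $k$ would have received had $p_\psi$ been played from the start. Subtracting it makes each new perturbation cancel at the current maximizer. This term is nonlinear in $\psi$, but the Gibbs form allows a regularizer of range only $O(N)$ to absorb its curvature.

**Theorem 1.** *Each $F_t$ is concave on $\Phi$. For every input sequence and every $T$, strategy (2) ensures*
$$\sum_{k=1}^N\big(|r_T(k)|+\|e_T(k)\|\big)\le\frac3{2N}\sum_{t=1}^T\omega_t+6NB_T+2L^2\sqrt T .$$

The proof is in Appendix B.

## 4 Group-wise calibration by a blind Player: a possibility result

Call a strategy *blind* if $a_t$ depends only on past rounds and private randomness. Blind strategies satisfy strong parity, because $(w_t^s-w_t^{s'})f(a_t)$ is then a bounded martingale difference.

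**Theorem 2.** *For each $N$, there is a blind strategy on the grid of size $N$ such that, for every $\mathbf Q$ and against every aware Nature,*
$$\limsup C_T\le|\mathcal S|\Big(\frac3{2N}+6N\Delta_\infty\Big)\quad\text{a.s.}$$
*There is also a single blind strategy such that, for every $\mathbf Q$ and against every aware Nature,*
$$\limsup C_T\le440\,|\mathcal S|\sqrt{\Delta_\infty}\quad\text{a.s.}$$

The proof is in Appendix C. If a bound $\Delta\in(0,1]$ on $\Delta_\infty$ is known, the choice $N=\lceil1/(2\sqrt\Delta)\rceil$ gives error at most $12|\mathcal S|\sqrt\Delta$. Since $C_T$ sums over groups, the bound on the average error per group does not depend on their number.

Whenever $\Delta_T\to0$, however slowly, the second strategy achieves both group-wise calibration and strong parity. Together these imply $\frac1T\sum_t(w_t^s-w_t^{s'})\,b_tf(a_t)\to0$ for each bounded Borel $f$. The groups then asymptotically share the same joint distribution of forecasts and labels. The equal-base-rate exception of the batch theory [11] thus survives when equality holds only in the limit, along an adversarial sequence.

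## 5 Calibration under parity with a realized gap: trade-offs

From now on, $\mathcal S=\{0,1\}$. Let $\mu=(\mathbf Q^0+\mathbf Q^1)/2$ and define $v:\mathcal X\to[-1,1]$ by
$$d\mathbf Q^0=(1+v)\,d\mu,\qquad d\mathbf Q^1=(1-v)\,d\mu.$$
The number $|v(x)|$ measures how much $x$ reveals about the group. We have $\int v\,d\mu=0$ and $\int|v|\,d\mu=\mathrm{TV}$. An unaware Nature has $\Delta_\infty\le\mathrm{TV}$ a.s., so in that case we consider $0<\Delta\le\mathrm{TV}$.

**The price of strong parity.** For such $\Delta$, let $\theta\in(0,1]$ solve
$$\theta\int\min\{|v|,\theta\}\,d\mu=\Delta .\tag{3}$$
The left-hand side increases continuously and strictly from $0$ to $\mathrm{TV}$, so the solution exists and is unique.

**Theorem 3.** *The following bounds hold for every $\mathbf Q$.*

1. *If Nature is aware and $0<\Delta\le1$, then*
$$\tfrac19\sqrt\Delta\le\varepsilon^\star_{\rm str}(\Delta)\le24\sqrt\Delta.$$
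2. *If Nature is unaware and $0<\Delta\le\mathrm{TV}$, then*
$$\frac{\Delta}{9\theta}\le\varepsilon^\star_{\rm str}(\Delta)\le\frac{24\Delta}\theta .$$

The first statement covers the case where $x_t$ reveals $s_t$. Against an aware Nature, access to the contexts therefore improves on the blind strategy by at most a constant factor.

In the second statement, the integral in (3) lies between $\theta\,\mathrm{TV}$ and $\min\{\theta,\mathrm{TV}\}$. Together with dominated convergence, this gives
$$\sqrt{\mathrm{TV}\cdot\Delta}\le\frac\Delta\theta\le\min\{\sqrt\Delta,\mathrm{TV}\},\qquad \frac\Delta\theta\sim\sqrt{\mu(v\ne0)\,\Delta}\quad\text{as }\Delta\to0 .$$
The exponent is thus $1/2$ for every $\mathbf Q$ with $\mathrm{TV}>0$.

Unlike the frontier of [4], this price is not determined by $\mathrm{TV}$. It is of order $\sqrt{\mathrm{TV}\cdot\Delta}$ when $|v|\in\{0,1\}$, and of order $\min\{\sqrt\Delta,\mathrm{TV}\}$ when $|v|$ is constant. In the latter case, a gap of only $\mathrm{TV}^2$ already forces a constant fraction of the worst-case error $\mathrm{TV}$.

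**The Pareto frontier for parity in mean.** We now allow a violation $\delta=\tau\Delta$, with $\tau\in[0,1]$.

**Theorem 4.** *Let Nature be unaware and $0<\Delta\le\mathrm{TV}$. For every $\mathbf Q$,*
$$\frac{1-\tau}{16}\,\mathrm{TV}^{1/3}\Delta^{2/3}\le\varepsilon^\star(\tau\Delta,\Delta)\le24(1-\tau)\sqrt\Delta .$$
*If moreover $|v|$ is constant and $\mathrm{TV}^4\le\Delta\le\mathrm{TV}^2$, then*
$$\varepsilon^\star(\tau\Delta,\Delta)\ge\frac{1-\tau}{16}\sqrt\Delta .$$

Theorems 3 and 4 are proved in Appendix D.

The function $|v|$ is constant when $x_t$ is a copy of $s_t$ flipped with a fixed probability. Taking $\mathrm{TV}=\sqrt\Delta$ shows that the worst-case frontier has order $(1-\tau)\sqrt\Delta$ for all $\Delta$ and $\tau$. The first lower bound shows that, for $\tau<1$, no fixed $\mathbf Q$ with $\mathrm{TV}>0$ allows a price linear in $\Delta$.

For an aware Nature, tolerance does not help in the worst case. If $\mathbf Q^0=\mathbf Q^1$, every strategy satisfies strong parity, so Theorem 3 gives $\varepsilon^\star(\delta,\Delta)\ge\sqrt\Delta/9$ for all $\delta$.

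## 6 Limitations and topics for future work

For parity in mean and a *fixed* $\mathbf Q$, Theorem 4 places the exponent as $\Delta\to0$ between $1/2$ and $2/3$. We have not determined it, nor have we optimized the constants.

The lower bounds are stated for two groups. The upper bounds specific to an unaware Nature use knowledge of $\mathbf Q$, whereas Theorem 2 does not.

Finally, like the calibration trade-off of [4], ours places no demand on predictive accuracy. Adding a regret objective would lead to a three-way trade-off.

---

# Supplementary Material

## A Proofs for Section 2

We prove Remark 1 by a two-phase argument in the spirit of [13].

Let $n_j=j!$. On rounds $(2n_{j-1},n_j]$, Nature gives groups $0$ and $1$ the label means $(2/3,1/3)$. It then tosses a fair coin and uses either $(2/3,1)$ or $(0,1/3)$ on $(n_j,2n_j]$. In both cases $\Delta_{2n_j}\to0$ a.s.

Write $n=n_j$. In the first case, sum the residuals of group $0$ over the bins $a\le2/3$. The second phase contributes a nonnegative expectation. Hence, given the coin, the expectation of $2nC_{2n}$ is at least
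$$\sum_{t\le n}\mathbb E\big[w_t^0(2/3-a_t)_+\big]-o(n).$$
In the second case, the bins $a\ge1/3$ of group $1$ likewise give
$$\sum_{t\le n}\mathbb E\big[w_t^1(a_t-1/3)_+\big]-o(n).$$
The two bounds add up to at least $n/3-n\mathbb E[D_n]-o(n)$. Averaging over the coin gives $\mathbb E[C_{2n}]\ge1/12-o(1)$. ∎

## B Proofs for Section 3

The first lemma is an integration by parts of the kind used in Stein's method.

**Lemma 1.** *For $\psi\in[-1,1]^N$ and $b\in[0,1]$,*
$$\sum_kp_\psi(k)\,\psi_k\,(b-a^{(k)})\le\frac3{2N}.$$

*Proof.* The density $\rho_\psi$ is absolutely continuous, with derivative $N\psi\rho_\psi$ almost everywhere. Therefore
$$\int_0^1\psi(y)\rho_\psi(y)(b-y)\,dy=\frac{1-b\rho_\psi(0)-(1-b)\rho_\psi(1)}N\le\frac1N .$$
Replacing $y$ in the factor $b-y$ by the midpoint of its cell costs at most $1/(2N)$. ∎

**Lemma 2.** *If $\|Z(k)\|\le B$ for all $k$, then the following function is convex on $\Phi$:*
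$$(\psi,\chi)\mapsto\sum_kp_\psi(k)\langle\chi_k,Z(k)\rangle+3B\,A(\psi)+\frac B2\sum_k\|\chi_k\|^2 .$$

*Proof.* Fix $(\psi,\chi)\in\Phi$ and a direction $(\tilde\psi,\tilde\chi)$. Take expectations under $\rho_\psi$. Let $h(y)=N\int_{1/2}^y\tilde\psi$. Let $\xi$ and $\tilde\xi$ be the step functions with values $\langle\chi_k,Z(k)\rangle$ and $\langle\tilde\chi_k,Z(k)\rangle$.

The second derivative of $A$ in this direction is $\operatorname{Var}h$. That of the first sum is
$$\mathbb E\big[(\xi-\mathbb E\xi)(h-\mathbb Eh)^2\big]+2\operatorname{Cov}(\tilde\xi,h).$$
We have $|\xi-\mathbb E\xi|\le2B$ and $\mathbb E\tilde\xi^2\le B^2\sum_k\|\tilde\chi_k\|^2$. By Cauchy–Schwarz and $2xy\le x^2+y^2$, the display is at least
$$-3B\operatorname{Var}h-B\sum_k\|\tilde\chi_k\|^2.$$
The second derivative of the other two terms is exactly the opposite of this quantity. ∎

**Proof of Theorem 1.** On $\Phi$ we have $|\Psi|\le N/2$. Hence $|A|\le N/2$ and $0\le R\le5N$. Write $F_t^\star=\max_\Phi F_t$, so that $F_0^\star\le0$.

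*Part I: Curvature.* By Lemma 2, $-F_t$ is the sum of a smooth convex function and $B_t\big(A(\psi)+\frac12\|\psi\|^2\big)$. In particular, $F_t$ is concave.

The Bregman divergence of $A$ at $\psi$, based at $\psi_{t+1}$, equals $\mathrm{KL}(\rho_{\psi_{t+1}}\|\rho_\psi)$. By Pinsker's inequality, this is at least $\frac12\|p_\psi-p_{t+1}\|_1^2$. First-order optimality in (2) then gives, on all of $\Phi$,
$$F_t(\psi,\chi)\le F_t^\star-\frac{B_t}2\Big(\|\psi-\psi_{t+1}\|^2+\|p_\psi-p_{t+1}\|_1^2\Big).\tag{4}$$

*Part II: One round.* Since $B_{t+1}\ge B_t$ and $R\ge0$,
$$\begin{aligned}(F_{t+1}-F_t)(\psi,\chi)&\le\omega_{t+1}\sum_kp_{t+1}(k)\psi_k(b_{t+1}-a^{(k)})+\sum_k\big(p_{t+1}(k)-p_\psi(k)\big)\langle\chi_k,z_{t+1}(k)\rangle\\&\le\frac{3\omega_{t+1}}{2N}+L\|\psi-\psi_{t+1}\|+L\|p_\psi-p_{t+1}\|_1 .\end{aligned}$$
The second line applies Lemma 1 to $\psi_{t+1}$. Add (4) and use $Ly-B_ty^2/2\le L^2/(2B_t)$ twice. This gives
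$$F_{t+1}^\star\le F_t^\star+\frac{3\omega_{t+1}}{2N}+\frac{L^2}{B_t}.$$

*Part III: Conclusion.* As $B_t\ge\sqrt{t+1}$, summation yields
$$F_T^\star\le\frac3{2N}\sum_{t\le T}\omega_t+2L^2\sqrt T.$$
On the other hand, take $\psi_k=\operatorname{sign}r_T(k)$ and let $\chi_k$ be a unit vector aligned with $e_T(k)$. Then
$$F_T^\star\ge\sum_k\big(|r_T(k)|+\|e_T(k)\|\big)-B_T-5NB_T.$$
Combining the last two displays proves the theorem. ∎

## C Proofs for Section 4

The next lemma lets us replace sampled forecasts by their distributions.

**Lemma 3.** *Let $V_1\subseteq V_2\subseteq\cdots$ be deterministic finite sets with $|V_T|=o(T)$. Let $\xi_t\in\mathbb R^{V_t}$ be martingale differences with uniformly bounded $\ell_1$ norms. Then $\|\sum_{t\le T}\xi_t\|_1=o(T)$ a.s.*

*Proof.* Apply the Hoeffding–Azuma inequality to each sign vector. For each $\eta>0$, the norm exceeds $\eta T$ with probability at most $2^{|V_T|}e^{-c\eta^2T}$, for some constant $c>0$. Conclude by the Borel–Cantelli lemma. ∎

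**Proof of Theorem 2.**

*Part I: Fixed grid.* Define $\hat w_t^s$ as $w_t^s$, with $\gamma_s$ replaced by the frequency of $s$ in rounds $1,\dots,t$. It is zero if $s_t\neq s$. Almost surely, the $\hat w_t^s$ are bounded by some finite $L\ge1$, and $\sum_{t\le T}|\hat w_t^s-w_t^s|=o(T)$.

Equip $\mathcal H=\mathbb R^{\mathcal S}$ with the norm $\|z\|^2=|\mathcal S|^{-1}\sum_sz_s^2$. For $a\in[0,1]$, let
$$z_t[a]=\big((\hat w_t^s-1)(b_t-a)\big)_{s\in\mathcal S}.$$
Run (2) with $\omega_t=1$ and $z_t(k)=z_t[a^{(k)}]$, and draw $a_t$ from $p_t$. This strategy is blind and does not use $\mathbf Q$.

The pooled average of the labels equals $\sum_s\gamma_s\beta_T^s$, and $\sum_{t\le T}(w_t^s-1)=o(T)$ a.s. Hence
$$\sup_{a\in[0,1]}\Big\|\sum_{t\le T}z_t[a]\Big\|\le T\Delta_T+o(T),\qquad\text{so}\qquad\limsup\frac{B_T}T\le\Delta_\infty .\tag{5}$$

By Lemma 3, replacing $\mathbb I\{a_t=a^{(k)}\}$ by $p_t(k)$ changes $TC_T$ by $o(T)$. So does then replacing $w_t^s$ by $\hat w_t^s$. The residual of group $s$ in bin $k$ becomes $r_T(k)+e_T(k)_s$. By Cauchy–Schwarz,
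$$TC_T\le|\mathcal S|\sum_k\big(|r_T(k)|+\|e_T(k)\|\big)+o(T).$$
Theorem 1 holds on every path, so it applies with the random $L$. Together with (5), it gives the first claim.

*Part II: Unknown gap.* Before round $t$, compute
$$U_t=\sqrt t+\max_{0\le u<t}\sup_{a}\Big\|\sum_{u'\le u}z_{u'}[a]\Big\|,\qquad i=\lfloor\log_2t\rfloor,\qquad j=\lfloor\log_2U_t\rfloor .$$
Restart (2) whenever $(i,j)$ changes, with $N=\lceil2^{(i-j)/2}\rceil$. The weights $\hat w_t^s$ are not reset. By (5), $\limsup U_T/T\le\Delta_\infty\le1$.

A segment with indices $(i,j)$ has at most $2^i$ rounds and satisfies $2^{i/2}<2^{j+1}$. Its own quantity $B$ is therefore at most
$$\sqrt{2^i+1}+2\cdot2^{j+1}+L\le7\cdot2^j+L.$$
For all but finitely many segments we have $U_t\le2t$, and hence $N\le3\cdot2^{(i-j)/2}$. On each such segment, truncated at time $T$, Theorem 1 bounds the error by $128\cdot2^{(i+j)/2}+O(\sqrt T)$.

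The sum $i+j$ increases at each restart, and there are $O(\log T)$ segments. Their errors thus add up to at most
$$\frac{128}{1-2^{-1/2}}\sqrt{TU_T}+o(T)\le440\sqrt{TU_T}+o(T).$$

All grids used up to time $T$ have size at most $3T^{1/4}$, so they lie in a deterministic set of at most $9\sqrt T$ points. Lemma 3 therefore still applies. The triangle inequality over segments gives the second claim. ∎

## D Proofs for Section 5

### D.1 Preliminaries

Let $w_t^\pm=(w_t^0\pm w_t^1)/2$. For every function $f$ with $|f|\le1$, on every path,
$$\Big|\sum_{t\le T}w_t^\pm(b_t-a_t)f(a_t)\Big|\le\frac{TC_T}2 .\tag{6}$$

If Nature is unaware, then $s_t$ is independent of $(a_t,b_t)$ given $x_t$ and the past. Writing $\mathbb E_t$ for expectation given the past, we get, for bounded $f$,
$$\mathbb E_t[w_t^+f(x_t)]=\int f\,d\mu,\qquad\mathbb E_t[w_t^-f(x_t,a_t,b_t)]=\mathbb E_t[w_t^+v(x_t)f(x_t,a_t,b_t)].\tag{7}$$

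In the lower bounds, Nature chooses functions $q_t$ in advance and draws $b_t$ with mean $q_t(x_t)$. In expectations of expressions affine in $b_t$, we may then replace $b_t$ by $q_t(x_t)$.

**Geometric phases.** Given $\kappa>1$, let $\varrho=(\kappa+1)/(\kappa-1)$. Set $t_0=0$ and $t_j=\lfloor\varrho^j\rfloor$ for $j\ge1$. Phase $j$ consists of the rounds in $(t_{j-1},t_j]$. Let $\sigma_t\in\{-1,1\}$ be constant on each phase and alternate with $j$.

**Lemma 4.**

1. *If $\mathbb E_t[2w_t^-b_t]=g\sigma_t$ for all $t$, where $g\ge0$, then $\Delta_\infty=g/\kappa$ a.s.*
2. *If $(Y_T)$ has bounded increments, $Y_0=0$ and $\limsup|Y_T|/T\le\eta$ a.s., then*
$$\limsup_{n}\frac1{t_n}\sum_{j\le n}\mathbb E|Y_{t_j}-Y_{t_{j-1}}|\le\kappa\eta .$$

*Proof.* Summing geometric series gives
$$\Big|\sum_{t\le t_n}\sigma_t\Big|\sim\frac{t_n}\kappa,\qquad\sum_{j\le n}(t_j+t_{j-1})\sim\kappa t_n .\tag{8}$$
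The running average of $\sigma_t$ is monotone within each phase. The first claim thus follows from the strong law for martingales. For the second, the reverse Fatou lemma gives $\limsup\mathbb E|Y_T|/T\le\eta$. Now use the triangle inequality and (8). ∎

### D.2 Proof of Theorem 3

In Parts I and II, Nature is unaware, and we write $\zeta=\int\min\{|v|,\theta\}\,d\mu=\Delta/\theta$.

*Part I: Lower bound.* Fix a strategy that satisfies strong parity and achieves error $\varepsilon$ in the sense of Definition 1. Let
$$d(x)=\tfrac18\operatorname{sign}(v(x))\min\{1,\theta/|v(x)|\},$$
with $d=0$ where $v=0$. Then $0\le vd\le\theta/8$ and $\int vd\,d\mu=\zeta/8$.

Nature uses phases with $\kappa=1+1/(4\theta)$ and plays
$$q_t(x)=m_t+\sigma_td(x),\qquad\text{where } m_t=\tfrac12+\tfrac38\sigma_t .$$
Thus $q_t\in[3/4,1]$ when $\sigma_t=1$, and $q_t\in[0,1/4]$ when $\sigma_t=-1$. By (7), $\mathbb E_t[2w_t^-b_t]=\sigma_t\zeta/4$. Lemma 4 gives $\Delta_\infty=\zeta/(4\kappa)\le\Delta$, so $\limsup C_T\le\varepsilon$ a.s.

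Let $\varphi(a)=1$ for $a\ge1/2$, and $\varphi(a)=-1$ otherwise. Omitting $t$ and $x$, we claim that for every $a$,
$$vd\le v(q-a)\varphi(a)-v(m-a)\varphi(a)+\frac\theta2(q-a)\big(\sigma-\varphi(a)\big).\tag{9}$$
The first two terms on the right add up to $vd\,\sigma\varphi(a)$. If $\varphi(a)=\sigma$, then (9) is an equality. Otherwise $\sigma(q-a)\ge1/4$, and the right-hand side is at least $-vd+\theta/4\ge vd$.

Evaluate (9) at $(x_t,a_t)$, multiply by $w_t^+$, take expectations, and average over $t\le t_n$. The left-hand side equals $\zeta/8$. Using (7), we bound the upper limits of the three terms on the right as $n\to\infty$.

- The first is at most $\varepsilon/2$, by (6).
- The second tends to $0$. On each phase it involves the increment of one of the two processes $\sum_tw_t^-(\frac12\pm\frac38-a_t)\varphi(a_t)$. Both are $o(T)$ a.s. by strong parity, so Lemma 4 applies with $\eta=0$.
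- The third is at most $\frac\theta2(\kappa+1)\frac\varepsilon2$. Its part involving $\sigma$ is bounded by Lemma 4, applied to $\sum_tw_t^+(b_t-a_t)$. Its part involving $\varphi$ is bounded by (6).

Hence $\zeta/4\le(1+\theta+1/8)\,\varepsilon\le17\varepsilon/8$, which gives $\varepsilon\ge\zeta/9$.

*Part II: Upper bound.* The Player sends most of the revealing contexts to one forecaster and the remaining contexts to another. The routing is chosen to be independent of the group.

Let $V_\pm=\int_{\{\pm v>\theta\}}|v|\,d\mu$. Since $\int v\,d\mu=0$,
$$|V_+-V_-|\le\int_{\{|v|\le\theta\}}|v|\,d\mu\le\zeta.$$
Set $\lambda=\min\{V_+,V_-\}/V_\pm$ on $\{\pm v>\theta\}$, with $0/0=0$, and set $\lambda=0$ elsewhere. Then
$$\int\lambda v\,d\mu=0,\qquad\int\lambda\,d\mu\le\mu(|v|>\theta)\le\frac\zeta\theta,\qquad\int(1-\lambda)|v|\,d\mu\le2\zeta .\tag{10}$$

Run two copies of (2) on all rounds, both with $\mathcal H=\mathbb R$.

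- The first has $N=\lceil1/\theta\rceil\le2/\theta$, weights $\omega_t=w_t^+\lambda(x_t)$, and perturbations $z_t(k)=w_t^-(b_t-a^{(k)})$.
- The second has a grid of size $N'\ge3/\zeta$, weights $w_t^+(1-\lambda(x_t))$, and zero perturbations. We mark its quantities with primes.

View their outputs as measures on $[0,1]$, and draw $a_t$ from
$$\pi_t=\lambda(x_t)p_t+(1-\lambda(x_t))p_t'.$$
Since $\int\lambda v\,d\mu=\int v\,d\mu=0$, we have $\mathbb E_t[w_t^-f(a_t)]=0$ for every bounded $f$. Strong parity follows.

On $\{\Delta_\infty\le\Delta\}$, the first copy has $\limsup B_T/T\le\Delta/2$, and its average weight tends to $\int\lambda\,d\mu$. By Theorem 1 and (10), its error divided by $T$ is asymptotically at most
$$\tfrac32\zeta+6\Delta/\theta=\tfrac{15}2\zeta.$$
For the second copy, the corresponding bound is $3/(2N')\le\zeta/2$.

By Lemma 3,
$$TC_T\le2\sum_a\Big(\Big|\sum_{t\le T}w_t^+(b_t-a)\pi_t(a)\Big|+\Big|\sum_{t\le T}w_t^-(b_t-a)\pi_t(a)\Big|\Big)+o(T).$$
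Index bins by their forecast values. The first inner sum is $r_T(a)+r_T'(a)$. The second is
$$e_T(a)+\sum_{t\le T}w_t^-\big(1-\lambda(x_t)\big)(b_t-a)\big(p_t'(a)-p_t(a)\big).$$
By (7) and (10), the conditional expectation of the last summand has $\ell_1$ norm over $a$ at most $4\zeta$. Its martingale part is negligible by Lemma 3. Altogether,
$$\limsup C_T\le2\big(\tfrac{15}2+\tfrac12+4\big)\zeta=24\zeta .$$

*Part III: Aware Nature.* The upper bound follows from Theorem 2. For the lower bound, replace $x$ by $x'=(x,s)$, which can only help the Player. An aware Nature in the original game is an unaware Nature in the lifted game. There $|v|=1$, so $\theta=\sqrt\Delta$, and Part I gives $\varepsilon\ge\sqrt\Delta/9$. ∎

### D.3 Proof of Theorem 4

*Part I: Upper bound.* We use the following consequence of [4, Theorem 1 and Proposition 3 with $\tau=1$]. If $\mathbf Q$ is known, then for every $N'\ge2$ some strategy on the grid of size $N'$ ensures $\limsup C_T\le1/N'$ a.s. against every unaware Nature. Since $D_T\le\Delta_T+C_T$, this strategy also has $\limsup D_T\le\Delta_\infty+1/N'$.

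Run it on all rounds, alongside the blind strategy of Theorem 2 tuned to $\Delta$. At each round, output its forecast with probability $\tau$, and the blind forecast otherwise. For each of the two strategies, Nature together with the other strategy and the coins forms a randomized unaware Nature. Both guarantees therefore hold for the simulated forecasts.

By Lemma 3, the residual vector and the signed parity violation of the output are the corresponding convex combinations, up to $o(1)$. On $\{\Delta_\infty\le\Delta\}$, this gives
$$\limsup C_T\le24(1-\tau)\sqrt\Delta+\frac1{N'},\qquad\limsup D_T\le\tau\Delta+\frac1{N'} .$$
Let $N'\to\infty$.

*Part II: A general lower bound.* Let $\nu$ satisfy $|v|\le\nu$, and let $M\ge2$ be an integer. Suppose a strategy ensures $\limsup C_T\le\varepsilon$ and $\limsup D_T\le\tau\Delta$ on $\{\Delta_\infty\le\Delta\}$. We show that
$$(1-\tau)\,\mathrm{TV}\le\varepsilon\Big(M+2\nu M(M-1)+\frac{\nu\,\mathrm{TV}}{(M-1)\Delta}\Big).\tag{11}$$
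By continuity in $\tau$, the same inequality then holds for $\varepsilon^\star(\tau\Delta,\Delta)$.

Set $g=\mathrm{TV}/M$. If $\Delta\ge g$, the stationary choice $q=\frac12+\Delta\operatorname{sign}(v)/(2\,\mathrm{TV})$ has gap $\Delta$. Then (1) gives $\varepsilon\ge(1-\tau)g$, which implies (11). We may thus assume $\Delta<g$, and we use phases with $\kappa=g/\Delta$.

Nature privately draws a simple random walk $(J_j)$ on $\{1,\dots,M\}$, which always steps inward from an endpoint. It starts from its stationary law, so $\mathbb P(J_j\in\{1,M\})=1/(M-1)$ for every $j$. In phase $j$, Nature sets $\sigma_t=(-1)^{J_j}$ and plays
$$q_t(x)=\frac{J_j-1/2}M+\frac{\sigma_t\operatorname{sign}(v(x))}{2M}\in\Big[\frac{J_j-1}M,\frac{J_j}M\Big].$$
Given the walk, the signs alternate and $\mathbb E_t[2w_t^-b_t]=g\sigma_t$. Hence $\Delta_\infty=\Delta$ a.s.

Let $i(a)$ be the smallest $i\in\{1,\dots,M\}$ with $a\le i/M$. Omitting indices, we have for every $a$
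$$\sigma v(q-a)\le v(q-a)(-1)^{i(a)}+2\nu(q-a)\big(J-i(a)\big).\tag{12}$$
This is an equality if $i(a)=J$. Otherwise $(q-a)(J-i(a))\ge|q-a|$, and (12) follows from $|v|\le\nu$.

As before, evaluate at $(x_t,a_t)$, multiply by $w_t^+$, take expectations, and average over $t\le t_n$. By (7), round $t$ contributes $g/2-\mathbb E[\sigma_tw_t^-a_t]$ to the left-hand side. Lemma 4, applied to $\sum_tw_t^-a_t$, shows that the lower limit of this side is at least
$$\frac g2-\frac{\kappa\tau\Delta}2=\frac{(1-\tau)g}2.$$
The first term on the right is asymptotically at most $\varepsilon/2$, by (6).

For the last term, let $Y_T=\sum_{t\le T}w_t^+(b_t-a_t)$. Summation by parts gives
$$\sum_{j\le n}\sum_{t\text{ in phase }j}w_t^+(b_t-a_t)\big(J_j-i(a_t)\big)=\sum_{t\le t_n}w_t^+(b_t-a_t)\big(J_n-i(a_t)\big)-\sum_{j<n}(J_{j+1}-J_j)Y_{t_j}.$$
By (6), the first sum on the right is at most $(M-1)t_nC_{t_n}/2$.

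Given $J_1,\dots,J_j$ and the first $t_j$ rounds, the step $J_{j+1}-J_j$ is centered unless $J_j$ is an endpoint. Therefore
$$\big|\mathbb E[(J_{j+1}-J_j)Y_{t_j}]\big|\le\frac{t_j}2\,\mathbb E\big[C_{t_j}\mathbb I\{J_j\in\{1,M\}\}\big]\le\frac{t_j}2\Big(\frac\varepsilon{M-1}+\mathbb E(C_{t_j}-\varepsilon)_+\Big).$$
The last expectation tends to $0$ by dominated convergence, and (8) gives $\sum_{j<n}t_j\le(\kappa/2+o(1))\,t_n$. Collecting the terms,
$$\frac{(1-\tau)g}2\le\frac\varepsilon2+2\nu\Big(\frac{(M-1)\varepsilon}2+\frac{\kappa\varepsilon}{4(M-1)}\Big).$$
Multiplying by $2M$ gives (11).

*Part III: Choice of $M$.* For $u\ge1$, take $M=1+\lceil u\rceil$. Then $u\le M-1\le2u$ and $M\le3u$.

For an arbitrary $\mathbf Q$, use $\nu=1$ and $u=(\mathrm{TV}/\Delta)^{1/3}$. The bracket in (11) is at most $3u+12u^2+u^2\le16u^2$. This gives the first lower bound.

If $|v|$ is constant and $\mathrm{TV}^4\le\Delta\le\mathrm{TV}^2$, use $\nu=\mathrm{TV}$ and $u=\mathrm{TV}/\sqrt\Delta\in[1,1/\mathrm{TV}]$. The bracket is at most $3u+12\,\mathrm{TV}u^2+u\le16u$. This gives the second lower bound. ∎
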